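# Filtered Randomized Multilevel Preconditioners from Matrix-Vector Products Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multilevel preconditioners remove large near-null spaces cheaply, but their construction uses a mesh or the entries of the matrix. Randomized low-rank preconditioners need only matrix-vector products, but they store a dense vector for every mode they remove. We show that the two advantages can be combined.

Let $A$ be a symmetric positive definite (SPD) matrix of order $n$ with condition number at most $\kappa$. Assume that for every shift $\mu>0$ there exist subdomains on which $A+\mu I$ satisfies the usual stability assumptions of Schwarz theory, each having at most $ks^p$ local eigenvalues below $s\mu$ for all $s\ge1$. The subdomains are unknown and may have any shape. The assumption is preserved under spectral equivalence, so $A$ may be dense, with no decay in its entries.

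For fixed $p$ and fixed stability constants, and given bounds on these parameters, on $k$ and on the spectrum, a randomized algorithm builds a preconditioner with condition number at most two with high probability. In exact arithmetic, building or applying it takes $k^{O(1)}(n\kappa)^{o(1)}$ products with $A$ and $n$ times as many further operations. In particular, any operator spectrally equivalent to an unknown second-order elliptic finite element matrix on a quasi-uniform mesh can be solved with $n^{o(1)}$ products and $n^{1+o(1)}$ further operations.

**Keywords:** matrix-free preconditioning; spectral filtering; randomized sketching; multilevel methods; near-null space

## 1 Introduction

We consider the linear system

$$Ax=b,\qquad \kappa^{-1}I\preceq A\preceq I, \tag{1}$$

where the SPD matrix $A\in\mathbb R^{n\times n}$ is available only through products $v\mapsto Av$. The conjugate gradient (CG) method reaches accuracy $\eta$ with $O(\sqrt\kappa\log(1/\eta))$ products. This order cannot be improved in the worst case, even with randomization [1]. The difficulty lies at the lower end of the spectrum, which for differential operators is heavily populated. The Laplacian on a $d$-dimensional grid has about $n\lambda^{d/2}$ eigenvalues below $\lambda$.

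Multigrid and domain decomposition methods handle these modes through locally supported basis functions [2, 3]. Fully algebraic variants guarantee a prescribed condition number for sparse SPD matrices [4, 5], and adaptive multigrid learns its basis from test vectors [6, 7]. Nearly linear time is guaranteed for diagonally dominant matrices [8] and for scalar finite element problems [9]. All these constructions read the entries, the graph or the elements of $A$.

Randomized low-rank preconditioners need only products [10]. Dong, Jiang, Ng, Ciaramella and Yin [11] extend them to the lower end of the spectrum. They apply a base preconditioner, filter a random sketch with a Chebyshev polynomial, and correct the extracted subspace. Their aim is a general method for near-null modes that uses no problem-specific structure. The limitation is the rank. By interlacing, a multiple of the identity plus a correction of rank $\ell\le n/4$ leaves the grid Laplacian with a condition number of order at least $(n/\ell)^{2/d}$.

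Other methods recover structure from products. Hierarchical and sparse Cholesky approximations can be recovered from few products when the geometry is known and the operator is compressible in it [12, 13]. Diffusion wavelets [14] compress the powers of a given local operator. The closest result to ours is by Jambulapati et al. [15], who solve systems spectrally equivalent to an unknown graph Laplacian in time nearly quadratic in $n$. An almost linear time method for sparsifying implicitly given Laplacians appears in [16].

In this paper we show that the mere existence of good subdomains suffices. We assume that each shifted matrix $A+\mu I$ admits a stable partition of unity whose subdomains carry few low local eigenvalues (Definition 1). The algorithm is given no subdomains, coordinates, graph, entries or near-null vectors. With $L=\log(n\kappa)$ and $k$ low modes per subdomain, it builds a preconditioner with condition number at most two using

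$$k^{O(1)}\exp\!\big(O(L^{2/3}(\log L)^{1/3})\big)$$

products with $A$, and $n$ times as many further operations (Theorem 12). The implied constants depend on the remaining parameters of the definition. The class includes anisotropic operators, elliptic systems, and every matrix spectrally equivalent to one of its members. To our knowledge, no almost linear bound was known for this class.

The method repeats the two stages of [11] along a decreasing sequence of shifts. The preconditioner for one shift serves as the base preconditioner for the next. We sample columns of a filter without ever forming them, and we couple them by a sparse matrix. Two difficulties arise because $A$ need not be local.

- The resolvent need not be close to a sparse matrix in the sampled coordinates. It is only spectrally equivalent to one, which we find by solving a semidefinite feasibility problem.
- Low eigenvectors from many places may leak into one subdomain and hide its own modes. We let the feasibility problem give up on a set of coordinates, add a mass term outside that set, and repeat. Each repetition divides the number of remaining low modes by a large factor.

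Several ingredients are borrowed. These are continuation in a shift [15, 17], leverage score sampling [18], hashing with bit tests [19, 20], and matrix multiplicative weights [21], which are used for preconditioning in [15]. The localization in Lemma 2 is a form of covariance tapering [22].

Section 2 introduces the class of matrices and the filter. Section 3 analyzes one extraction step, and Section 4 combines such steps into a preconditioner. Section 5 gives the two subroutines and proves the main theorem. Section 6 presents examples, and Section 7 concludes.

## 2 Preliminaries and notation

### 2.1 Spectral notation and decomposable matrices

We write $A_\mu=A+\mu I$, $\|u\|_M^2=u^\top Mu$ and $\langle X,Y\rangle=\operatorname{tr}(XY)$. The number of eigenvalues of $M$ not exceeding $t$ is $\mathcal N(M,t)$. For an index set $J$, $M[J]$ is the principal submatrix and $I_J$ is the coordinate projector. For $M\succ0$ and $M'\succeq0$, we use the identity

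$$u^\top(M+M')^{-1}u=\min\{x^\top M^{-1}x+y^\top M'^{\dagger}y:\ u=x+y,\ y\in\operatorname{range}(M')\}. \tag{2}$$

**Definition 1** Let $C,k\ge1$ and $p>0$. An SPD matrix $A$ is *$(C,k,p)$-decomposable* if for every $\mu>0$ there are finitely many nonzero diagonal matrices $\chi_a$ with $\sum_a\chi_a^2=I$, whose supports $\omega_a=\{i:(\chi_a)_{ii}\ne0\}$ satisfy the following.

- **(D1)** $\sum_a\|\chi_au\|_{A_\mu}^2\le C\|u\|_{A_\mu}^2$ for all $u$.
- **(D2)** $\|\sum_av_a\|_{A_\mu}^2\le C\sum_a\|v_a\|_{A_\mu}^2$ whenever each $v_a$ is supported in $\omega_a$.
- **(D3)** $\mathcal N(A[\omega_a],s\mu)\le ks^p$ for all $a$ and all $s\ge1$.

Conditions (D1) and (D2) are the stable decomposition and the coloring bound of Schwarz theory [2]. Condition (D3) is a local Weyl bound. Taking $v_a=e_i$ in (D2) shows that each index belongs to at most $C$ subdomains. Partitions for different shifts need not be related.

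In Sections 2–5, $A$ satisfies (1) and is $(C,k,p)$-decomposable, where we may assume $k\le n$. The numbers $\kappa,C,k,p$ are known, and implied constants depend only on $C$ and $p$. Arithmetic is exact. Put $L=\log(n\kappa)$. "With high probability" means with failure probability at most $(n\kappa)^{-c}$, where the constant $c$ can be prescribed by enlarging sample sizes by constant factors.

For a fixed $\mu$ and a diagonal matrix $V\succeq0$, define

$$\mathcal K(M)=\sum_a\chi_aM\chi_a,\qquad F_V=\mu(A+V+\mu I)^{-1}.$$

The map $\mathcal K$ preserves the order $\preceq$ and fixes diagonal matrices.

**Lemma 2** *For every diagonal $V\succeq0$, one has $C^{-1}F_V\preceq\mathcal K(F_V)\preceq C^2F_V$.*

*Proof* Let $H=A_\mu+V$. Conditions (D1) and (D2) hold for $H$, the first because $\mathcal K(V)=V$ and the second because the overlap is at most $C$. Fix $y$ and put $\xi=y^\top\mathcal K(H^{-1})y$. With $u=H^{-1}y$, the Cauchy–Schwarz inequality and (D1) give

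$$y^\top u=\sum_a(\chi_ay)^\top(\chi_au)\le\xi^{1/2}(C\,y^\top u)^{1/2}.$$

This is the lower bound. With $u_a=H^{-1}\chi_ay$, we have $\xi=\sum_a\|u_a\|_H^2=y^\top\sum_a\chi_au_a$. By (D2), and by (D1) for each $u_a$,

$$\Big\|\sum_a\chi_au_a\Big\|_H^2\le C\sum_a\|\chi_au_a\|_H^2\le C^2\xi.$$

Hence $\xi\le C\|y\|_{H^{-1}}\xi^{1/2}$, which is the upper bound. □

Thus the tapered resolvent is an ideal preconditioner, but it involves the unknown $\chi_a$.

We also need two standard facts. The first is the Johnson–Lindenstrauss lemma for inner products. The second is the matrix Bernstein inequality [23], applied to independent summands of norm at most $2/\sigma$ and total variance at most $4/\sigma$.

**Lemma 3** *Fix $O(n)$ vectors and $0<\delta<1$. Let $\Omega$ be a standard Gaussian matrix with $r=\Theta(L/\delta^2)$ columns. With high probability, $|x^\top(\Omega\Omega^\top/r-I)y|\le\delta\|x\|\|y\|$ for all $x,y$ among these vectors.*

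**Lemma 4** *Let $Y\in\mathbb R^{n\times2n}$ satisfy $\|Y\|^2\le2$, and let its $i$th row have squared norm at most $2\ell_i$. Keep each index $i$ independently with probability $\pi_i=\min\{1,\sigma\ell_i\}$. Let $S$ have the columns $e_i/\sqrt{\pi_i}$ for the kept indices. Then, for $0<\delta\le1$,*

$$\mathbb P\{\|Y^\top(SS^\top-I)Y\|>\delta\}\le4n\exp(-\sigma\delta^2/10).$$

### 2.2 Chebyshev iteration and the filter

**Lemma 5** *Let $M\succ0$ and let $Q$ be symmetric with $K^{-1}M^{-1}\preceq Q\preceq M^{-1}$, where $K>1$. For $0<\zeta\le1/2$, there is a symmetric $M^\sharp$ with $(1-\zeta)M^{-1}\preceq M^\sharp\preceq M^{-1}$ that can be applied with $O(\sqrt K\log(1/\zeta))$ products with $Q$ and $M$.*

*Proof* Let $\varphi$ be the Chebyshev polynomial for $[1/K,1]$, normalized by $\varphi(0)=1$. A degree of the stated order gives $|\varphi|\le\zeta/2$ on this interval. Take $M^\sharp=(I-\varphi(QM))M^{-1}/(1+\zeta/2)$, which is a polynomial in $QM$ times $Q$. □

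We fix the parameters

$$h=L^{2/3}(\log L)^{1/3},\quad D=e^h,\quad q=\lceil2L\rceil,\quad\Gamma=100q,\quad\rho=\lfloor(\log n)/h\rfloor+1.$$

We may assume that $L$ exceeds a large constant, since otherwise Lemma 5 with $Q=I$ proves the main theorem. Then $\rho=O(L/h)$ and $\Gamma^\rho\le D$.

For $\nu\ge\mu$, call a symmetric matrix $G$ an *approximate resolvent for $(V,\nu)$* if

$$\Big(1-\frac{\mu}{2\nu}\Big)\nu(A+V+\nu I)^{-1}\preceq G\preceq\nu(A+V+\nu I)^{-1}.$$

Such a matrix is the exact resolvent $\nu(\tilde A+\nu I)^{-1}$ of $\tilde A=\nu(G^{-1}-I)$. With $F=\mu(\tilde A+\mu I)^{-1}$, inversion of the two inequalities gives

$$A+V\preceq\tilde A\preceq2(A+V)+\mu I,\qquad\tfrac12F_V\preceq F\preceq F_V. \tag{3}$$

Working with $\tilde A$ accounts for all errors of the inner iterations.

Now let $\lambda\ge\mu$, $\nu=q\lambda$, $\varepsilon=\mu/\lambda$ and $\theta=\mu/\nu$. Define three polynomials in $G$:

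$$g=G^q,\qquad f=\theta\sum_{j=0}^{\lceil1/\theta\rceil-1}(1-\theta)^jG^{j+1},\qquad Z=fg^2.$$

The matrix $g$ is the filter, and $f$ is a computable substitute for $F$.

**Lemma 6** *The following hold.*

1. $\frac12F\preceq f\preceq F$, $\ 0\preceq Z\preceq F$, $\ Z\preceq g^2\preceq I$, *and* $F\preceq15Z+\varepsilon I$.
2. $(I-g)^2\preceq\tilde A/\lambda$ *and* $(I-g)F(I-g)\preceq\varepsilon I$.
3. $\operatorname{tr}g^2\le\mathcal N(A+V,\nu)+1$ *and* $\operatorname{tr}(gA_\mu g)\le2\nu(\operatorname{tr}g^2+1)$.

*Proof* The matrices $g,f,F,Z$ are functions of $\tilde A$, so we consider an eigenvalue $x\ge0$ of $\tilde A$. We have $f=F\,(1-((1-\theta)G)^{\lceil1/\theta\rceil})$ and $e^{-x/\lambda}\le g\le1$. If $x\le\lambda$, then $Z\ge F/(2e^2)$, and otherwise $F\le\varepsilon$. This proves part 1. Part 2 follows from $(1-g)^2\le1-g\le x/\lambda$.

For $x\le\nu$, we have $(x+\mu)g^2\le2\nu g^2$. For $x>\nu$, we have $g^2\le4^{-q}$ and $(x+\mu)g^2\le\nu G^{2q-1}\le2\nu4^{-q}$. Since $n4^{-q}\le1$ and $A+V\preceq\tilde A$, part 3 follows. □

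## 3 Filtered randomized extraction of a sparse correction

### 3.1 Construction of the correction

The step described here produces a matrix $B$ that accounts for most of $F_V$, together with an exceptional index set $J$. Assume that $1/D\le\varepsilon\le1/100$, and set

$$\beta=\frac{\varepsilon}{20D},\quad s=\frac{8Cq}{\beta\varepsilon},\quad T=\frac{4Cks^p}{\beta},\quad\sigma=\Theta\Big(\frac L\varepsilon\Big),\quad m=2C\sigma T,\quad\tau=\frac\varepsilon m. \tag{4}$$

The constant in $\sigma$ is sufficiently large. The quantities $s,T,\sigma,m,1/\tau$ are all at most $kD^{O(1)}$.

The correction has the form $B(X)=RXR^\top+3\varepsilon I$, where $R$ consists of sampled columns of $g$ and $X$ is sparse. With $c_0=602C^3$ and a diagonal matrix $W$, put

$$\mathcal M(X,W)=\operatorname{blkdiag}\big(\varepsilon I-B(X),\ \ B(X)-c_0(f+\varepsilon I),\ \ f-c_0(B(X)+W)\big).$$

---

**Algorithm 1** Filtered randomized extraction

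**Require:** $\mu$, $\lambda$, and an approximate resolvent $G$ for $(V,q\lambda)$.
**Ensure:** A matrix $B$ in factored form and an index set $J$.

1. From a filtered Gaussian sketch $g\Omega$, compute $\ell_i$ with $(g^2)_{ii}\le\ell_i\le2(g^2)_{ii}$. Set $t=1+\sum_i\ell_i$.
2. Draw $S$ as in Lemma 4 and define $R=gS$, without forming it.
3. Find a symmetric pattern $\mathcal E$, with at most $\Delta$ positions per row, containing every entry of $S^\top ZS$ of modulus at least $\tau$.
4. Let $\mathcal Z$ be the set of pairs $(X,W)$ such that $X$ is symmetric, is supported in $\mathcal E$ and has entries in $[-2,2]$, and $W$ is diagonal with $0\preceq W\preceq I$ and $\sum_i\ell_iW_{ii}\le\beta t$. Find $(X,W)\in\mathcal Z$ with $\mathcal M(X,W)\preceq\frac\varepsilon2I$.
5. Return $B=B(X)$ and $J=\{i:W_{ii}\ge\varepsilon\}$.

---

Step 1 uses Lemma 3 with $\delta=1/4$. Lemma 10 carries out Step 3 with $\Delta=(kD)^{O(1)}$, provided that $\|R\|^2\le2$. Lemma 11 carries out Step 4, provided also that $\mathcal M\preceq0$ at some point of $\mathcal Z$. We now verify both provisos.

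### 3.2 Approximation bounds

**Lemma 7** *With high probability, $\|R\|^2\le2$ and there is $(X_*,W_*)\in\mathcal Z$ with $\mathcal M(X_*,W_*)\preceq0$.*

*Proof* Call a subdomain *heavy* if $\sum_{i\in\omega_a}\ell_i>T$, and *light* otherwise. There are at most $Ct/T$ heavy subdomains. Define

$$W_*=\sum_{a\text{ heavy}}\chi_a^2,\qquad M_*=\sum_{a\text{ light}}\chi_aZ\chi_a.$$

*The heavy subdomains fit the budget.* Let $\Pi_a$ be the spectral projector of $A[\omega_a]$ for the eigenvalues at most $s\mu$, extended by zero. Its rank is at most $ks^p$ by (D3). Splitting the columns of $\chi_ag$ by $\Pi_a$ gives

$$\|\chi_ag\|_F^2\le ks^p+\frac{\operatorname{tr}(g\chi_aA_\mu\chi_ag)}{s\mu}.$$

Sum over the heavy subdomains, and use (D1), part 3 of Lemma 6 and (4). This yields

$$\sum_i\ell_i(W_*)_{ii}\le2\sum_{a\text{ heavy}}\|\chi_ag\|_F^2\le2t\Big(\frac{Cks^p}{T}+\frac{2Cq}{s\varepsilon}\Big)=\beta t.$$

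*The light subdomains cover the rest.* By Lemma 2 and (3), we have $\mathcal K(F)\preceq2C^2F$ and $F\preceq2C\,\mathcal K(F)$. Since $\mathcal K(Z)\preceq M_*+W_*$, part 1 of Lemma 6 gives

$$M_*\preceq2C^2F,\qquad F\preceq2C(15M_*+15W_*+\varepsilon I). \tag{5}$$

*Sampling.* Let $E=M_*^{1/2}$, which does not depend on $S$. We have $M_*\preceq I$ and $(M_*)_{ii}\le Z_{ii}\le\ell_i$. Apply Lemma 4 to $Y=[g,\ E]$ with $\delta=\sqrt\varepsilon$. With high probability,

$$\|R\|^2\le2,\qquad\|gSS^\top E-gE\|\le\sqrt\varepsilon.$$

By (5) and part 2 of Lemma 6, $\|(I-g)E\|^2\le2C^2\varepsilon$. Hence $\|gSS^\top E-E\|\le3C\sqrt\varepsilon$. Put $X_0=S^\top M_*S$ and $B_0=RX_0R^\top=(gSS^\top E)(gSS^\top E)^\top$. Then

$$0\preceq B_0\preceq2M_*+18C^2\varepsilon I,\qquad M_*\preceq2B_0+18C^2\varepsilon I. \tag{6}$$

*Sparsity.* There are at most $Cn$ subdomains. By the Chernoff bound, with high probability each light one contains at most $2\sigma T$ sampled indices. Thus $X_0$ has at most $m$ nonzero entries per row. Moreover,

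$$(M_*)_{ij}=Z_{ij}\sum_{a\text{ light}}(\chi_a)_{ii}(\chi_a)_{jj},$$

and the sum has modulus at most one. Therefore $|(X_0)_{ij}|\le|(S^\top ZS)_{ij}|\le\|R\|^2\le2$.

Let $X_*$ be the restriction of $X_0$ to $\mathcal E$. The discarded entries are smaller than $\tau$, so $\|X_*-X_0\|\le m\tau=\varepsilon$. Consequently $(X_*,W_*)\in\mathcal Z$ and

$$B_0+\varepsilon I\preceq B(X_*)\preceq B_0+5\varepsilon I.$$

In particular, $B(X_*)\succeq\varepsilon I$. Combining this with (5), (6) and $\frac12F\preceq f\preceq F$, we obtain

$$B(X_*)\preceq8C^2f+23C^2\varepsilon I,$$

$$f\preceq60C(B_0+W_*)+542C^3\varepsilon I\preceq c_0(B(X_*)+W_*).$$

All three blocks of $\mathcal M(X_*,W_*)$ are therefore negative semidefinite. □

The next result shows that what Algorithm 1 leaves uncovered is a problem of the same kind with far fewer low modes.

**Theorem 8** *Let $B$ and $J$ be returned by Algorithm 1. Put $V'=V+\lambda(I-I_J)$ and $c_1=338c_0^2$. With high probability,*

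$$\tfrac\varepsilon2I\preceq B\preceq2c_0(F_V+\varepsilon I), \tag{7}$$

$$F_V\preceq c_1(B+F_{V'}), \tag{8}$$

$$\mathcal N(A+V',\lambda/100)\le\max\{\mathcal N(A+V,q\lambda),1\}/D. \tag{9}$$

*Proof* The first two blocks of the inequality in Step 4 give (7). The third block gives $f\preceq2c_0(B+W)$. Since $F_V\preceq4f$ and $W\preceq I_J+\varepsilon I\preceq I_J+2B$, it follows that

$$F_V\preceq24c_0(B+I_J).$$

To prove (8), let $u^\top F_V^{-1}u=1$. By (2), we can write $u=z+y$, where $y$ is supported in $J$ and $z^\top B^{-1}z\le24c_0$. By (7) and (2) again, $z=z'+e$ with

$$z'^\top F_V^{-1}z'+\|e\|^2/\varepsilon\le48c_0^2.$$

Now $u-z'=y+e$ and $F_{V'}^{-1}=F_V^{-1}+(I-I_J)/\varepsilon$. Hence

$$(u-z')^\top F_{V'}^{-1}(u-z')\le2+2z'^\top F_V^{-1}z'+\|e\|^2/\varepsilon\le98c_0^2.$$

Using $B^{-1}\preceq(2/\varepsilon)I$, we also have

$$z'^\top B^{-1}z'\le2z^\top B^{-1}z+4\|e\|^2/\varepsilon\le240c_0^2.$$

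A last use of (2) gives $u^\top(B+F_{V'})^{-1}u\le c_1$, which proves (8).

To prove (9), let $u$ be a unit vector in the span of the eigenvectors of $A+V'$ with eigenvalues at most $\lambda/100$. Then $\|(I-I_J)u\|\le1/10$. By (3) and $\mu\le\lambda/100$, we have $u^\top\tilde Au\le3\lambda/100$. Part 2 of Lemma 6 then gives $\|(I-g)u\|^2\le3/100$, and so

$$\|gI_Ju\|\ge1-\|(I-g)u\|-\|(I-I_J)u\|\ge\tfrac12.$$

The dimension of this span is therefore at most

$$4\|gI_J\|_F^2\le4\sum_{i\in J}\ell_i\le\frac{4\beta t}{\varepsilon}=\frac{t}{5D}.$$

Finally, $t\le2\mathcal N(A+V,q\lambda)+3$ by part 3 of Lemma 6. □

## 4 Preconditioning across a range of shifts

### 4.1 Construction of the preconditioner

We now pass from a shift $\lambda$ to the shift $\mu=\lambda/D$. Let

$$K_1=\max\{203c_1^\rho,\ 2c_0\rho\Gamma^\rho\},\qquad K=48K_1^2,$$

so that $K=L^{O(\rho)}$.

---

**Algorithm 2** Preconditioner for the next shift

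**Require:** A shift $\lambda$ and approximate resolvents for the pairs used below.
**Ensure:** An operator $Q_\mu$, where $\mu=\lambda/D$.

1. Set $V_0=0$.
2. For $r=0,\dots,\rho-1$, set $\lambda_r=\lambda/\Gamma^r$ and run Algorithm 1 with $(\mu,\lambda_r,V_r)$ to obtain $(B_r,J_r)$. Then set $V_{r+1}=V_r+\lambda_r(I-I_{J_r})$.
3. Set $\bar B=\sum_rB_r$, and let $\Phi$ be an approximate resolvent for $(0,\lambda)$.
4. Return $Q_\mu=(\Phi\bar B\Phi+\Phi/D)/(6K_1\mu)$.

---

Since $\Gamma^\rho\le D$, each $\varepsilon_r=\mu/\lambda_r$ lies in $[1/D,1/100]$, as Algorithm 1 requires.

### 4.2 Condition-number analysis

**Theorem 9** *With high probability, $K^{-1}A_\mu^{-1}\preceq Q_\mu\preceq A_\mu^{-1}$.*

*Proof* Let $n_r=\mathcal N(A+V_r,q\lambda_r)$. Since $q\lambda_{r+1}=\lambda_r/100$, inequality (9) gives $n_{r+1}\le\max\{n_r,1\}/D$. As $D^\rho>n$, we conclude that $n_\rho=0$. By (7),

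$$F_{V_\rho}\preceq100\,\varepsilon_{\rho-1}I\preceq200B_{\rho-1}.$$

Iterating (8) now gives $F_0\preceq201c_1^\rho\bar B$, where $F_0=\mu A_\mu^{-1}$. Inequality (7) also gives $I/D\preceq2\bar B$ and $\bar B\preceq2c_0\rho\Gamma^\rho(F_0+I/D)$. Thus

$$K_1^{-1}(F_0+I/D)\preceq\bar B\preceq K_1(F_0+I/D). \tag{11}$$

Let $\tilde A$ and $F$ be associated with $\Phi$ as in (3). On an eigenvector of $\tilde A$ with eigenvalue $x$, we have $\Phi=\lambda/(x+\lambda)$, $F=\mu/(x+\mu)$ and $\Phi/D=\mu/(x+\lambda)\le F$. If $x\le\lambda$, then $\Phi^2F\ge F/4$. If $x\ge\lambda$, then $\Phi/D\ge F/2$. Hence

$$\tfrac14F\preceq\Phi(F+I/D)\Phi+\Phi/D\preceq3F.$$

Together with (11) and $\frac12F_0\preceq F\preceq F_0$, this gives

$$\frac{F_0}{8K_1}\preceq\Phi\bar B\Phi+\Phi/D\preceq6K_1F_0.$$

Division by $6K_1\mu$ completes the proof. □

The bound $K$ does not depend on the quality of the preconditioner for the previous shift. Errors therefore do not accumulate from one level to the next.

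## 5 Implementation

### 5.1 Locating the large entries

**Lemma 10** *If $\|R\|^2\le2$, then Step 3 of Algorithm 1 can be carried out with high probability, with $\Delta=O(L^2/\tau^2)$. It takes $O(L^3/\tau^2)$ products with $S^\top ZS$ and $nL^{O(1)}/\tau^2$ further operations.*

*Proof* Since $Z\preceq g^2$, every row of $S^\top ZS$ has norm at most two. Label the columns by strings of $b_0=O(L)$ bits. Give them independent random signs, and hash them independently into $b_1=\lceil64b_0/\tau^2\rceil$ buckets.

For each bucket and each bit position, split the bucket according to that bit and compute the signed sum of the columns in each half. Each sum is one matrix-vector product. For every row and every bucket, form a candidate label by choosing, at each bit position, the half whose sum has the larger modulus in that row.

Fix an entry $(i,j)$ of modulus at least $\tau$, and consider the bucket of $j$. In row $i$, the contribution of the other columns to any half has mean zero and variance at most $4/b_1$. By Chebyshev's inequality, all $2b_0$ such contributions are smaller than $\tau/2$ with probability at least $1-32b_0/(b_1\tau^2)\ge1/2$. In that case the candidate is $j$.

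Repeat the procedure $O(L)$ times. Include $(i,j)$ in $\mathcal E$ when $j$ is a candidate for row $i$ and $i$ is a candidate for row $j$. □

### 5.2 Solving the matrix inequalities

**Lemma 11** *Suppose that $\|R\|^2\le2$ and that $\mathcal M(z_*)\preceq0$ for some $z_*\in\mathcal Z$. Then Step 4 of Algorithm 1 can be carried out with high probability. It takes $(\Delta L/\varepsilon)^{O(1)}$ products with $R$, $R^\top$ and $f$, and $n$ times as many further operations.*

*Proof* On $\mathcal Z$ we have $\|X\|\le2\Delta$, and hence $\|\mathcal M\|\le w:=8c_0\Delta$. Set

$$\alpha=\frac{\varepsilon}{8w^2},\qquad N=\Big\lceil\frac{8\log(3n)}{\alpha\varepsilon}\Big\rceil,\qquad\delta=\frac{\varepsilon}{20w}.$$

We construct $z_1,\dots,z_N\in\mathcal Z$ in turn. Put $\Sigma_j=\alpha\sum_{i<j}\mathcal M(z_i)$ and $Y_j=e^{\Sigma_j}/\operatorname{tr}e^{\Sigma_j}$. The Golden–Thompson inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give

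$$\operatorname{tr}e^{\Sigma_{j+1}}\le\operatorname{tr}e^{\Sigma_j}\cdot\exp\big(\alpha\langle Y_j,\mathcal M(z_j)\rangle+\alpha^2w^2\big).$$

Since $\mathcal M$ is affine, the average $\bar z\in\mathcal Z$ of the $z_j$ satisfies

$$\lambda_{\max}(\mathcal M(\bar z))\le\max_j\langle Y_j,\mathcal M(z_j)\rangle+\varepsilon/4.$$

It remains to choose $z_j$ with $\langle Y_j,\mathcal M(z_j)\rangle\le\varepsilon/4$.

Let $\Psi$ be a Taylor polynomial of $e^{\Sigma_j/2}$ such that $(1-\delta)e^{\Sigma_j}\preceq\Psi^2\preceq(1+\delta)e^{\Sigma_j}$. A degree $O(\alpha Nw+\log(1/\delta))$ suffices. Form the sketch $\Psi\Omega$ with a fresh Gaussian matrix as in Lemma 3, and let $\hat Y=\Psi\Omega\Omega^\top\Psi/r$.

Choose $z_j$ to minimize $\langle\hat Y,\mathcal M(z)\rangle$ over $\mathcal Z$. The coefficients of this linear objective are inner products between rows of the sketch, after multiplication of its blocks by $R^\top$ where needed. The minimization is entrywise in $X$, and it is a fractional knapsack problem in $W$.

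Apply Lemma 3 to the images under $\Psi$ of the columns $R_i$ of $R$ and of the coordinate vectors, each placed in each of the three blocks. For one block $\Psi_0$ of $\Psi$,

$$\sum_{(i,i')\in\mathcal E}\|\Psi_0R_i\|\,\|\Psi_0R_{i'}\|\le\Delta\|\Psi_0R\|_F^2\le2\Delta\operatorname{tr}\Psi_0^2.$$

Consequently, for every $z\in\mathcal Z$,

$$|\langle\hat Y-\Psi^2,\mathcal M(z)-\mathcal M(0)\rangle|\le c_0(4\Delta+1)\delta\operatorname{tr}\Psi^2\le\delta w\operatorname{tr}\Psi^2.$$

Comparison with $z_*$ gives $\langle\Psi^2,\mathcal M(z_j)\rangle\le2\delta w\operatorname{tr}\Psi^2$. Replacing $\Psi^2$ by $e^{\Sigma_j}$ adds at most $\delta w\operatorname{tr}e^{\Sigma_j}$. Hence $\langle Y_j,\mathcal M(z_j)\rangle\le5\delta w=\varepsilon/4$.

The number of iterations, the Taylor degree and the sketch size are polynomial in $\Delta L/\varepsilon$, which gives the cost. □

### 5.3 Total cost and use within CG

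It remains to supply the approximate resolvents. They come from the preconditioner for the previous shift.

**Theorem 12** *Fix $C\ge1$ and $p>0$. Let $A$ be $(C,k,p)$-decomposable with $\kappa^{-1}I\preceq A\preceq I$, and put $L=\log(n\kappa)$. There is a randomized algorithm that receives $\kappa,C,k,p$, accesses $A$ only through matrix-vector products, and constructs a symmetric operator $P^{-1}$ such that*

$$\tfrac12A^{-1}\preceq P^{-1}\preceq A^{-1}$$

*with probability at least $1-(n\kappa)^{-1}$. In exact arithmetic, the construction and each application of $P^{-1}$ take at most*

$$k^{O(1)}\exp\!\big(O(L^{2/3}(\log L)^{1/3})\big)$$

*products with $A$, and at most $n$ times as many further operations.*

*Proof* For $\lambda=1$, the operator $Q_1=I/2$ satisfies

$$K^{-1}A_\lambda^{-1}\preceq Q_\lambda\preceq A_\lambda^{-1}. \tag{12}$$

Suppose that (12) holds for some $\lambda$. Each pair $(V,\nu)$ used by Algorithm 2 satisfies $0\preceq V\preceq2\lambda I$ and $\Gamma^{-\rho}\lambda\le\nu\le q\lambda$. Therefore

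$$\Gamma^{-\rho}A_\lambda\preceq A+V+\nu I\preceq(q+2)A_\lambda.$$

Apply Lemma 5 to $A+V+\nu I$, with preconditioner $Q_\lambda/(q+2)$, condition bound $K(q+2)\Gamma^\rho$, and $\zeta=\mu/(2\nu)\ge1/(2qD)$. It provides an approximate resolvent whose application takes $L^{O(\rho)}$ products with $Q_\lambda$ and $A$. By Theorem 9, Algorithm 2 then yields (12) for the shift $\lambda/D$.

An application of $Q_{\lambda/D}$ uses $2q\rho+O(1)$ applications of approximate resolvents and $\rho$ products with sparse matrices. It thus costs $L^{O(\rho)}$ products with $Q_\lambda$ and $A$, and $nL^{O(\rho)}(kD)^{O(1)}$ further operations.

We reach a shift at most $1/\kappa$ after $O(L/h)$ levels. The factor accumulated over all levels is

$$L^{O(\rho L/h)}=\exp\big(O(L^2\log L/h^2)\big)=e^{O(h)}.$$

Hence every $Q_\lambda$, and every approximate resolvent, can be applied with $e^{O(h)}$ products with $A$ and $nk^{O(1)}e^{O(h)}$ further operations.

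By Lemmas 10 and 11, each run of Algorithm 1 uses $(kD)^{O(1)}$ applications of its approximate resolvent, and $n$ times as many further operations. There are $O(\rho L/h)$ runs and $D=e^h$. The construction therefore has the stated cost.

At the last level we have $A\preceq A_\lambda\preceq2A$. Lemma 5 with $\zeta=1/2$ turns $Q_\lambda$ into $P^{-1}$ at the cost of a further factor $O(\sqrt K)$.

Each randomized step uses fresh randomness, and there are $(n\kappa)^{O(1)}$ such steps. A union bound gives the success probability. □

With this preconditioner, CG reduces the energy norm of the error by a factor $\eta$ in $O(\log(2/\eta))$ iterations, for every right-hand side. For $\kappa\le n^{O(1)}$ and $k=n^{o(1)}$, the whole solve takes $n^{o(1)}\log(2/\eta)$ products and $n^{1+o(1)}\log(2/\eta)$ further operations.

## 6 Examples

### 6.1 Spectral equivalence and intrinsic metrics

Definition 1 is unaffected by symmetric permutations and by positive scalar multiples. It also survives arbitrary dense perturbations that preserve the energy up to a constant.

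**Proposition 13** *If $B$ is $(C,k,p)$-decomposable and $\gamma^{-1}B\preceq A\preceq\gamma B$, then $A$ is $(\gamma^2C,\gamma^pk,p)$-decomposable.*

*Proof* Use the same partitions. We have $\gamma^{-1}B_\mu\preceq A_\mu\preceq\gamma B_\mu$, which gives (D1) and (D2). The min–max principle gives $\mathcal N(A[\omega_a],s\mu)\le\mathcal N(B[\omega_a],\gamma s\mu)$. □

For instance, $A=B^{1/2}HB^{1/2}$ is decomposable for every SPD matrix $H$ with bounded condition number. The following criterion supplies such matrices $B$. Its first step is the IMS localization formula [24].

**Proposition 14** *Let $B$ be SPD, and let $\varrho$ be a pseudometric on its indices with the following properties.*

1. *Every ball of radius $5r$ contains at most $c_*$ points at mutual distances greater than $r$.*
2. *$\sum_j|B_{ij}|\varrho(i,j)^2\le1$ for every $i$.*
3. *$\mathcal N(B[\omega],\lambda)\le k_*(1+\lambda r^2)^p$ for every ball $\omega$ of radius $r$ and every $\lambda>0$, where $k_*\ge1$.*

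*Then $B$ is $(2c_*,5^pk_*,p)$-decomposable.*

*Proof* Put $r=\mu^{-1/2}$, and choose a maximal set of points $x_a$ at mutual distances greater than $r$. Let $\psi_a(i)=\max\{2-\varrho(i,x_a)/r,0\}$. The vector $\psi(i)=(\psi_a(i))_a$ has norm at least one and at most $c_*$ nonzero entries. Set $(\chi_a)_{ii}=\psi_a(i)/\|\psi(i)\|$. Radial projection is 1-Lipschitz outside the unit ball, so

$$d_{ij}:=\sum_a\big((\chi_a)_{ii}-(\chi_a)_{jj}\big)^2\le2c_*\mu\,\varrho(i,j)^2.$$

The entries of $\mathcal K(B)-B$ are $-\frac12B_{ij}d_{ij}$. Its absolute row sums are at most $c_*\mu$, which proves (D1).

For (D2), expand $\|\sum_av_a\|_{B_\mu}^2$ over pairs of subdomains. Pairs whose centers are at distance at most $5r$ contribute at most $c_*\sum_a\|v_a\|_{B_\mu}^2$. The other pairs involve only entries with $\varrho(i,j)>r$, whose absolute row sums are at most $\mu$. They contribute at most

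$$\mu\Big\|\sum_a|v_a|\Big\|^2\le c_*\mu\sum_a\|v_a\|^2.$$

Finally, $\omega_a$ lies in a ball of radius $2r$. Interlacing gives $\mathcal N(B[\omega_a],s\mu)\le k_*(1+4s)^p$, which proves (D3). □

The algorithm does not need to know $\varrho$.

### 6.2 Elliptic model problems

Fix the dimension $d$ and the number of unknowns per node. Unknowns at the same node are placed at distance zero.

*Finite elements.* Consider a shape-regular, quasi-uniform simplicial mesh of size $h_0$ on a bounded connected polytope. Let $B$ be the piecewise linear stiffness matrix of the vector Laplacian with Dirichlet conditions, multiplied by $h_0^{2-d}$. Take for $\varrho$ a small constant multiple of the Euclidean distance divided by $h_0$. Properties 1 and 2 are immediate.

A ball of radius $r<1$ contains $O(1)$ nodes. For $r\ge1$, vectors supported in the ball represent functions that vanish outside a cube of side $O(rh_0)$. The mass matrix is equivalent to $h_0^dI$, so comparison with the Dirichlet eigenvalues of this cube gives property 3 with $p=d/2$.

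Stiffness matrices of uniformly coercive second-order systems with bounded measurable coefficients are spectrally equivalent to a multiple of $B$. By Korn's inequality, these include clamped linear elasticity with uniformly bounded and uniformly positive Lamé coefficients.

*Anisotropic differences.* On a cubic grid, let $B=\sum_{l=1}^da_lL_l$, where $L_l$ is the Dirichlet second-difference matrix in direction $l$ and the $a_l>0$ are arbitrary. Properties 1 and 2 hold for

$$\varrho(x,y)=\max_l\frac{|x_l-y_l|}{\sqrt{2da_l}}.$$

A ball of radius $r$ is a box with $n_l$ points in direction $l$. Either $n_l=1$, or $n_l+1\le4r\sqrt{2da_l}$. The $j$th eigenvalue of the one-dimensional factor is at least $4a_lj^2/(n_l+1)^2$. The box therefore has at most $(1+r\sqrt{8d\lambda})^d$ eigenvalues not exceeding $\lambda$ for each component. Property 3 follows with $p=d/2$, uniformly in the $a_l$.

Both families have condition number $n^{O(1)}$. Theorem 12 and Proposition 13 give the following consequence.

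**Corollary 15** *Fix $d$, $\gamma$, the number of unknowns per node and the mesh regularity constants. Let $\gamma^{-1}B\preceq A\preceq\gamma B$, where $B$ is an unknown positive multiple of an unknown symmetric permutation of one of the matrices above. Suppose that bounds on the extreme eigenvalues of $A$ are given, with ratio $n^{O(1)}$. Then, in exact arithmetic and with probability at least $1-1/n$, the system $Ax=b$ can be solved to relative accuracy $\eta$ in the energy norm with $n^{o(1)}\log(2/\eta)$ products with $A$ and $n^{1+o(1)}\log(2/\eta)$ further operations.*

For comparison, the classical CG bound on a cubic grid is $O(n^{1/d}\log(2/\eta))$ products.

## 7 Conclusion

For decomposable SPD matrices with fixed constants and polynomially bounded condition number, matrix-vector products alone suffice to build a preconditioner with condition number at most two. The construction needs $n^{o(1)}$ products and $n^{1+o(1)}$ further operations. It uses no geometry, sparsity or decay, and it removes near-null spaces whose dimension is far larger than the number of products.

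The result is asymptotic. The exponents in the cost are large, rounding errors have not been analyzed, and no numerical experiments were performed. We make no claim for matrices outside Definition 1, such as general graph Laplacians. It remains open whether the subpolynomial factor can be made polylogarithmic.

## References

[1] Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

[2] Toselli, A., Widlund, O.: Domain Decomposition Methods—Algorithms and Theory. Springer, Berlin (2005)

[3] Spillane, N., Dolean, V., Hauret, P., Nataf, F., Pechstein, C., Scheichl, R.: Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. Numerische Mathematik **126** (2014)

[4] Gouarin, L., Spillane, N.: Fully algebraic domain decomposition preconditioners with adaptive spectral bounds. arXiv:2106.10913 (2021)

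[5] Al Daas, H., Jolivet, P., Nataf, F., Tournier, P.-H.: A robust two-level Schwarz preconditioner for sparse matrices. arXiv:2401.03915 (2024)

[6] Brezina, M., Falgout, R., MacLachlan, S., Manteuffel, T., McCormick, S., Ruge, J.: Adaptive smoothed aggregation (αSA). SIAM Journal on Scientific Computing **25** (2004)

[7] Nelson, A.J., Vassilevski, P.S.: Characterization of the near-null error components utilized in composite adaptive AMG solvers. arXiv:2509.09023 (2025)

[8] Spielman, D.A., Teng, S.-H.: Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM Journal on Matrix Analysis and Applications **35** (2014)

[9] Boman, E.G., Hendrickson, B., Vavasis, S.: Solving elliptic finite element systems in near-linear time with support preconditioners. SIAM Journal on Numerical Analysis **46** (2008)

[10] Frangella, Z., Tropp, J.A., Udell, M.: Randomized Nyström preconditioning. SIAM Journal on Matrix Analysis and Applications **44** (2023)

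[11] Dong, Z., Jiang, Y., Ng, M., Ciaramella, G., Yin, J.: Chebyshev-filtered randomized low-rank preconditioners for symmetric positive definite linear systems. MOX-Report 53/2026, Politecnico di Milano (2026)

[12] Lin, L., Lu, J., Ying, L.: Fast construction of hierarchical matrix representation from matrix-vector multiplication. Journal of Computational Physics **230** (2011)

[13] Schäfer, F., Owhadi, H.: Sparse recovery of elliptic solvers from matrix-vector products. SIAM Journal on Scientific Computing **46** (2024)

[14] Coifman, R.R., Maggioni, M.: Diffusion wavelets. Applied and Computational Harmonic Analysis **21** (2006)

[15] Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A., Tian, K.: Structured semidefinite programming for recovering structured preconditioners. Advances in Neural Information Processing Systems **36** (2023)

[16] Jambulapati, A., Li, J., Tian, K.: Radial isotropic position via an implicit Newton's method. Preprint (2025)

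[17] Kapralov, M., Lee, Y.T., Musco, C., Musco, C., Sidford, A.: Single pass spectral sparsification in dynamic streams. SIAM Journal on Computing **46** (2017)

[18] Spielman, D.A., Srivastava, N.: Graph sparsification by effective resistances. SIAM Journal on Computing **40** (2011)

[19] Charikar, M., Chen, K., Farach-Colton, M.: Finding frequent items in data streams. Theoretical Computer Science **312** (2004)

[20] Gilbert, A.C., Strauss, M.J., Tropp, J.A., Vershynin, R.: One sketch for all: fast algorithms for compressed sensing. Proceedings of STOC (2007)

[21] Arora, S., Kale, S.: A combinatorial, primal-dual approach to semidefinite programs. Journal of the ACM **63** (2016)

[22] Furrer, R., Genton, M.G., Nychka, D.: Covariance tapering for interpolation of large spatial datasets. Journal of Computational and Graphical Statistics **15** (2006)

[23] Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics **12** (2012)

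[24] Cycon, H.L., Froese, R.G., Kirsch, W., Simon, B.: Schrödinger Operators. Springer, Berlin (1987)
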